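# Detecting Regime Switching in Threshold Factor Models for High-Dimensional Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to test whether the loading space of a high-dimensional factor model switches with an observed variable, a problem left open by Liu and Chen (2020). For a given number of factors, we construct a test whose level is guaranteed in finite samples and in any dimension, provided that the noise is conditionally symmetric. The factors are arbitrary, the noise covariance may change over time, and the threshold variable may be sought in a large pool.

We then determine, up to constants, the sample size at which switching becomes detectable. The test attains this boundary without knowing the factor strengths or the noise covariance. This result assumes exogenous factors with stable, nonsingular lag moments, martingale difference noise with bounded conditional covariance, and a threshold in a known interval. Self-exciting switching with delay at least two is allowed. The matching lower bound holds for every Gaussian noise covariance whose largest eigenvalue does not dominate both the second one and the factor strength. It covers one candidate variable with any two regime strengths, and up to $e^{\sqrt n-1}$ candidates with equal strengths.

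It follows that switching can be detected when neither loading space can be estimated. For a known threshold variable and a known stronger regime, we also obtain the optimal rate for estimating the distance between the two spaces.

## 1 Introduction

A factor model writes a $p$-dimensional time series as

$$y_t=Ax_t+\varepsilon_t,\qquad t=1,\dots,n,$$

where the latent process $x_t$ has a small dimension $k$. One branch of the literature separates the two terms by limiting the cross-sectional dependence of the noise (Bai and Ng, 2002). Another assumes that the noise is white and allows strong cross-sectional dependence (Lam et al., 2011; Lam and Yao, 2012). We work in the second setting.

Liu and Chen (2020) let the loading matrix take one of two values, according to whether an observed variable exceeds a threshold. They estimate the loading spaces and the threshold. They also show that a strong regime improves their estimator in a weak one, which they call the helping effect. All of this presumes that switching is present. Their Remark 6 leaves its detection open, and their Remark 12 warns that a search over many threshold variables produces spurious findings.

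Three difficulties meet in this problem. The threshold and the threshold variable are not identified under the null hypothesis (Davies, 1977; Hansen, 1996). The factor dynamics and the noise covariance may switch even though the loading space does not. Finally, the common loading space is a high-dimensional nuisance parameter, and its estimation error can exceed the change to be detected.

Several related tests exist. Massacci (2017, 2023) tests for threshold effects in approximate factor models. Pelger and Xiong (2022) and Düker and Pipiras (2024) compare loading spaces across states or samples. These papers require weak cross-sectional dependence. In the white noise setting, Liu and Zhang (2019) test for a change point under a constant noise covariance, and Wu and Zhou (2020) test for loadings that are constant in time. All these tests are calibrated asymptotically and start from consistent estimates of the factors or loadings. Brahma et al. (2026) obtain a minimax two-sample test for subspaces in network data. For the threshold factor model, we know of no earlier test with a finite-sample guarantee and no earlier lower bound for detection.

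This paper supplies both. Let $\lambda$ be the squared size of the loadings in the stronger regime, and let $\Delta$ be the distance from the pair of loading matrices to the null hypothesis. Let $\sigma^2$ and $\phi$ be the spectral and Frobenius norms of the noise covariance. With $M$ candidate threshold variables, put $L=1+\log M$ and

$$n^*=\frac{\phi^2}{\lambda^2}+\Big(1+\frac{\sigma^2}{\lambda}\Big)\frac{\phi\sqrt L+\sigma^2L}{\Delta^2}. \tag{1}$$

The main results are the following.

1. If the noise is conditionally symmetric, our statistic is stochastically smaller than $\chi^2_2$ under the null hypothesis. No moment, mixing or stationarity condition is needed (Theorem 1).
2. The test has high power once $n$ exceeds a multiple of $n^*+L$. Here we assume exogenous factors with stable, nonsingular lag moments, martingale difference noise with bounded conditional covariance, and a threshold in a known interval. The threshold variable is exogenous or has delay at least two (Theorem 2).
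3. No test has appreciable power when $n$ is a small multiple of $n^*$. This holds in a Gaussian model, for every noise covariance whose top eigenvalue is at most a multiple of the second eigenvalue plus $\lambda$. We assume $L\le\sqrt n$, and equal regime strengths when $M>1$ (Theorem 3).

The main technical step is to build an instrument for the factors when only $n\lambda^2\gtrsim\phi^2$ is assumed. We use the eigenvectors of the nonsymmetric lag moment matrix itself, where the usual method multiplies this matrix by its transpose.

Some of the tools have known sources. Chen et al. (2021) showed the benefit of asymmetry for matrices with independent entries. The orthogonal expansion of a characteristic polynomial comes from Basak and Zeitouni (2020) and Bordenave et al. (2022). We develop it for lagged products of martingale differences with arbitrary covariances. Cross products between different observations or subsamples are used as in Chen and Qin (2010) and Kim and Ramdas (2024). The level rests on a minimization in the spirit of Anderson and Rubin (1949) and on a supermartingale of de la Peña (1999). The lower bound uses the second moment method (Ingster and Suslina, 2003), with a prior like that of Laurent et al. (2012).

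The paper is theoretical. The test splits the sample and is conservative, and we have not optimized constants or studied its numerical performance.

Section 2 states the problem. Section 3 constructs the test for one threshold variable. Section 4 treats the search over variables and the detection boundary, and Section 5 estimates the distance between the loading spaces. Conditions and proofs are in the Appendix.

## 2 Threshold factor model and the null hypothesis

The model is

$$y_t=\begin{cases}A_1x_t+\varepsilon_t,& z_t<r_0,\\ A_2x_t+\varepsilon_t,& z_t\ge r_0,\end{cases} \tag{2}$$

where $A_1$ and $A_2$ are nonrandom $p\times k$ matrices and $p>k\ge1$. We observe $y_t$ and candidates $z_t^{(1)},\dots,z_t^{(M)}$. Each candidate comes with a known interval $[\eta_1,\eta_2]$. Under the alternative, $z_t$ is one of the candidates and $r_0$ lies in its interval, as in Liu and Chen (2020).

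From now on $A=(A_1,A_2)$. Write $\mathcal M(H)$ for the column space of a matrix $H$ and $\sigma_j(H)$ for its $j$-th largest singular value. The hypothesis of no switching is

$$H_0:\ \operatorname{rank}(A)\le k.$$

For loadings of full rank it says that $\mathcal M(A_1)=\mathcal M(A_2)$. The distance from $A$ to $H_0$ in spectral norm is $\sigma_{k+1}(A)$, and we consider alternatives with $\sigma_{k+1}(A)\ge\Delta$.

**Remark 1.** Let $Q_i$ be an orthonormal basis of $\mathcal M(A_i)$. Liu and Chen (2020) use the distance $\mathcal D=\{1-k^{-1}\operatorname{tr}(Q_1Q_1'Q_2Q_2')\}^{1/2}$. If the squared singular values of $A_i$ lie in $[\lambda_i,K\lambda_i]$ and $\lambda_2\le\lambda_1$, then

$$\lambda_2\mathcal D^2/2\le\sigma_{k+1}^2(A)\le Kk\lambda_2\mathcal D^2. \tag{3}$$

To see this, let $\theta$ be the largest principal angle, so that $\mathcal D^2\le\sin^2\theta\le k\mathcal D^2$. The lower bound follows from $\sigma_{k+1}^2(Q_1,Q_2)=1-\cos\theta$. The upper bound follows from $\sigma_{k+1}(A)\le\sigma_1\{(I-Q_1Q_1')A_2\}$.

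**Remark 2.** Some bound on the number of factors is unavoidable, since (2) is also a model with one regime and $2k$ factors. Our level guarantee remains valid if $k$ overstates the true number. The power result uses the true number.

## 3 Testing procedure with a given threshold variable

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the positive semidefinite order.

Assume $n\ge8$ and put $m=\lfloor n/8\rfloor$. We use the pairs $(y_{t-1},y_t)$ with $t$ even, in four consecutive blocks

$$\mathcal T_b=\{t\text{ even}:\ 2(b-1)m<t\le2bm\},\qquad b=1,\dots,4.$$

For a given candidate, let $J_{t,1}=I(z_t<\eta_1)$ and $J_{t,2}=I(z_t\ge\eta_2)$. The procedure treats the first tail as the stronger regime. In Section 4 it is also run with the two indicators exchanged.

### 3.1 Construction of the instruments

From the first block, compute

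$$\widehat\Psi=\frac1m\sum_{t\in\mathcal T_1}J_{t,1}J_{t-1,1}\,y_ty_{t-1}'.$$

Let $V$ be a real $p\times k$ basis of the invariant subspace belonging to the $k$ eigenvalues of largest modulus. If the $k$-th and $(k+1)$-th moduli coincide, stop and set $T=0$. Define the $2k$-dimensional instrument

$$g_t=J_{t-1,1}\begin{pmatrix}J_{t,1}V'y_{t-1}\\ J_{t,2}V'y_{t-1}\end{pmatrix}.$$

The lagged observation always comes from the first tail. This is how the stronger regime helps the weaker one.

**Remark 3.** Let $Z=m^{-1}\sum_{i\le m}a_ib_i'$, where the vectors are independent and centered with covariance $\Sigma$. Applying $Z$ to the leading eigenvector of $\Sigma$ shows that $\mathrm E\|Z\|^2\ge\|\Sigma\|\operatorname{tr}(\Sigma)/m$. By Lemma 2, the squared spectral radius of $Z$ is only $O_p\{\operatorname{tr}(\Sigma^2)/m\}$. This is the reason for using eigenvalues. We never need $\mathcal M(V)$ to be close to $\mathcal M(A_1)$.

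### 3.2 The test statistic and its level

Put

$$U_b=\frac1m\sum_{t\in\mathcal T_b}y_tg_t'\quad(b=2,3,4),\qquad G_b=U_b'U_2\quad(b=3,4).$$

Let $W$ be the symmetric part of the upper left $k\times k$ block of $G_3$. If $W$ is not positive definite, stop and set $T=0$. Otherwise replace $V$ by $VW^{-1/2}$ and recompute $g_t$, $U_b$ and $G_b$.

Let $\mathcal V$ be the span of the leading $k+1$ right singular vectors of $G_3$. Define

$$\Omega=\frac1{m^2}\sum_{t\in\mathcal T_4}\|g_t\|^2\,U_2'y_ty_t'U_2,\qquad T=\inf_{v\in\mathcal V,\ \|v\|=1}\frac{2(G_3v)'(G_4v)-\|G_3v\|^2}{v'\Omega v}. \tag{4}$$

A ratio with zero denominator is read as zero. For such a $v$ we have $G_4v=0$, so the numerator is not positive. When $\Omega$ is positive definite on $\mathcal V$, $T$ is the smallest generalized eigenvalue of a pair of $(k+1)\times(k+1)$ matrices.

The rationale is a dimension count. Under $H_0$, some nonzero $v\in\mathcal V$ makes $U_2v$ exactly orthogonal to the loading space, however inaccurate $U_2$ may be. Along that vector the fourth block contains only noise.

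**Theorem 1.** *Under $H_0$ and Condition 1 in Appendix A.1, for all $n\ge8$, $p>k$ and $\tau>0$,*

$$P(T>\tau)\le e^{-\tau/2}.$$

Condition 1 asks only that $\varepsilon_t$ be symmetric given the past and the current threshold variables. The factors may have unit roots or regime-dependent dynamics. The noise may be conditionally heteroskedastic and may have infinite variance.

## 4 Searching over threshold variables and the detection boundary

Compute $T$ for each candidate and for both orderings of its tails. Let $T_{\max}$ be the largest of these $2M$ values, and reject $H_0$ when

$$T_{\max}>2\log(2M/\alpha). \tag{5}$$

By Theorem 1 and the union bound, this test has level at most $\alpha$ under Condition 1.

### 4.1 Power of the test

The quantities $\lambda$, $\sigma^2$, $\phi$ and the constant $K$ below are those of Conditions 2–4. The test uses none of them.

**Theorem 2.** *For $\alpha,\beta\in(0,1)$ there is a constant $C=C(k,K,\alpha,\beta)$ with the following property. Suppose that Conditions 2–4 in Appendix A.1 hold, that $\sigma_{k+1}(A)\ge\Delta>0$, and that $n\ge C(n^*+L)$. Then the test (5) rejects with probability at least $1-\beta$.*

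The dimension $p$ enters only through $n^*$, and the noise needs no moments beyond the second.

### 4.2 A matching lower bound

We call (2) a *Gaussian model* if the following three components are independent.

- The factors are $k$ independent stationary Gaussian AR(1) processes with unit variance and coefficient $1/2$.
- All the $z_t^{(\ell)}$ are independent $N(0,1)$ variables, with $[\eta_1,\eta_2]=[-1,1]$ and $r_0=0$.
- The noise vectors are independent, centered and Gaussian, with a common covariance.

These models satisfy Conditions 1–3, with $K$ depending only on $k$.

**Theorem 3.** *For $K\ge1$ and $\beta\in(0,1)$ there is a constant $c=c(k,K,\beta)>0$ with the following property. Let $0<\Delta^2\le\lambda_2\le\lambda_1=\lambda$. Let $\Sigma$ be any positive definite $p\times p$ matrix with*

$$\sigma_1(\Sigma)\le K\{\sigma_2(\Sigma)+\lambda\}, \tag{6}$$

*and put $\sigma^2=\|\Sigma\|$ and $\phi=\|\Sigma\|_F$. Assume that $L\le\sqrt n$, and that either $M=1$ or $\lambda_2=\lambda_1$.*

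*If $n\le cn^*$, then for every test there are a null and an alternative Gaussian model at which the two error probabilities sum to at least $1-\beta$. These models satisfy the following.*

- *In both, the squared singular values of $A_i$ lie in $[\lambda_i,2\lambda_i]$.*
- *The alternative has $\sigma_{k+1}(A)\ge\Delta$ and noise covariance $\Sigma$.*
- *The null has a noise covariance between $\Sigma$ and $2\Sigma$. It equals $\Sigma$ if $L\le\phi^2/\sigma^4$, and in particular if $M=1$.*

Thus, in the setting of Theorem 3 with $n\to\infty$, the power of (5) tends to one when $n/n^*\to\infty$. When $n/n^*\to0$, no test does better than guessing in the worst case. The lower bound allows the test to know $r_0$, $\Sigma$ and the law of the factors, so this knowledge changes only the constant.

**Remark 4.** Condition (6) excludes a single noise eigenvalue that dominates all the others and the factors too, as with equicorrelated noise and weak factors. Theorems 1 and 2 still apply there, but we do not claim optimality for that particular covariance. For any $\sigma^2\le\phi\le\sqrt p\,\sigma^2$, some matrix with two equal top eigenvalues has norms below these bounds and within a constant factor of them. So (6) is no restriction when the worst case is taken over all covariances with given norm bounds.

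**Remark 5.** For $\Sigma=I$, the first term of (1) has the order of the detection threshold for a spiked covariance (Onatski et al., 2013). The form $\phi\sqrt L+\sigma^2L$ is familiar from scanning for a change in a high-dimensional mean (Liu et al., 2021). The multiplier $1+\sigma^2/\lambda$ is the cost of not observing the factors. It involves only the stronger regime.

### 4.3 Regime strengths and the helping effect

Take $M=1$ and $\lambda_i\asymp p^{1-\delta_i}$ with $0\le\delta_1\le\delta_2\le1$. By (3), we may take $\Delta^2\asymp\lambda_2\mathcal D^2$. Two cases of (1) are shown below.

| Noise | Order of $n^*$ |
|---|---|
| Strongly correlated: $\sigma^2\asymp\phi\asymp p$ | $p^{\delta_1+\delta_2}/\mathcal D^2$ |
| Weakly correlated: $\sigma^2\asymp1$, $\phi\asymp p^{1/2}$ | $p^{2\delta_1-1}+p^{\delta_2-1/2}/\mathcal D^2$ |

Liu and Chen (2020) assume that $n/p^{\delta_1+\delta_2}\to\infty$. Their noise class contains covariances in the first row that satisfy (6), such as two equicorrelated blocks of equal size. Over that class, their order of sample size is therefore needed even to tell whether switching exists. The second row shows how much smaller a sample suffices when the noise is weakly correlated.

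The helping effect takes a simple form. Let $\mathcal D\asymp1$ and $\lambda_2\le\phi$. If the two regimes are equally weak, then $n^*\asymp(\phi/\lambda_2)^2$. If $\lambda_1\ge\phi$, then $n^*\asymp\phi/\lambda_2$. Under (6), a strong regime thus reduces the required sample size to its square root.

Detection can also succeed when the loading spaces cannot be estimated at all.

**Proposition 1.** *Consider Gaussian models with $\Sigma=I$ and $M=1$. Let $n,p\to\infty$ with $n\lambda/p\to0$ and $n\lambda^2/p\to\infty$. Draw the entries of $A$ independently from $N(0,3\lambda/(2p))$. Then the test (5) rejects with probability tending to one. Yet for $i=1,2$, the distance $\mathcal D$ between $\mathcal M(A_i)$ and any $k$-dimensional estimator of it tends to one in probability.*

For example, with $\delta_1=\delta_2=3/4$ this happens throughout the range $p^{1/2}\ll n\ll p^{3/4}$.

## 5 Estimation of the distance between the loading spaces

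Partition $G_3$, before rescaling, into $k\times k$ blocks $G^{ij}$. Define

$$\widehat{\mathcal D}^2=1-k^{-1}\operatorname{tr}\{(G^{22})^{-1}G^{21}(G^{11})^{-1}G^{12}\},$$

truncated to $[0,1]$. Set $\widehat{\mathcal D}=0$ if $V$ or an inverse is undefined. Put

$$e_n=\Big\{\Big(1+\frac{\sigma^2}\lambda\Big)\frac{\phi}{n\lambda_2}\Big\}^{1/2}.$$

**Theorem 4.** *(i) Assume Conditions 2–4 and $\sigma_k^2(A_2)\ge\lambda_2$, where $0<\lambda_2\le\lambda$. Compute $G_3$ from the true threshold variable, with $J_{t,1}$ in the stronger regime. For $\beta\in(0,1)$ there is a constant $C=C(k,K,\beta)$ such that $n\ge C(1+\phi^2/\lambda^2)$ implies*

$$P(|\widehat{\mathcal D}-\mathcal D|\le Ce_n)\ge1-\beta.$$

*(ii) Let $M=1$, and let $\Sigma$, $\lambda_1$ and $\lambda_2$ be as in Theorem 3. There is a constant $c=c(k,K)>0$ such that every estimator of $\mathcal D$ has error at least $c\min(1,e_n)$, with probability at least $1/3$, in some Gaussian model with noise covariance $\Sigma$ and squared singular values of $A_i$ in $[\lambda_i,2\lambda_i]$.*

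In particular, $\widehat{\mathcal D}$ is consistent in the setting of Proposition 1.

## References

Anderson, T. W. and Rubin, H. (1949). Estimation of the parameters of a single equation in a complete system of stochastic equations. *Ann. Math. Statist.*, 20, 46–63.

Bai, J. and Ng, S. (2002). Determining the number of factors in approximate factor models. *Econometrica*, 70, 191–221.

Basak, A. and Zeitouni, O. (2020). Outliers of random perturbations of Toeplitz matrices with finite symbols. *Probab. Theory Related Fields*, 178, 771–826.

Bordenave, C., Chafaï, D. and García-Zelada, D. (2022). Convergence of the spectral radius of a random matrix through its characteristic polynomial. *Probab. Theory Related Fields*, 182, 1163–1181.

Brahma, R., Agterberg, J. and Chen, Y. (2026). Two-sample hypothesis testing for subspace equality in network data. arXiv:2606.06482.

Chen, S. X. and Qin, Y.-L. (2010). A two-sample test for high-dimensional data with applications to gene-set testing. *Ann. Statist.*, 38, 808–835.

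Chen, Y., Cheng, C. and Fan, J. (2021). Asymmetry helps: eigenvalue and eigenvector analyses of asymmetrically perturbed low-rank matrices. *Ann. Statist.*, 49, 435–458.

Davies, R. B. (1977). Hypothesis testing when a nuisance parameter is present only under the alternative. *Biometrika*, 64, 247–254.

de la Peña, V. H. (1999). A general class of exponential inequalities for martingales and ratios. *Ann. Probab.*, 27, 537–564.

Düker, M.-C. and Pipiras, V. (2024). Testing common structure in high-dimensional factor models: change-point and two-sample procedures. arXiv:2403.19818.

Hansen, B. E. (1996). Inference when a nuisance parameter is not identified under the null hypothesis. *Econometrica*, 64, 413–430.

Ingster, Y. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

Kim, I. and Ramdas, A. (2024). Dimension-agnostic inference using cross U-statistics. *Bernoulli*, 30, 683–711.

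Lam, C. and Yao, Q. (2012). Factor modeling for high-dimensional time series: inference for the number of factors. *Ann. Statist.*, 40, 694–726.

Lam, C., Yao, Q. and Bathia, N. (2011). Estimation of latent factors for high-dimensional time series. *Biometrika*, 98, 901–918.

Laurent, B., Loubes, J.-M. and Marteau, C. (2012). Non asymptotic minimax rates of testing in signal detection with heterogeneous variances. *Electron. J. Stat.*, 6, 91–122.

Liu, H., Gao, C. and Samworth, R. J. (2021). Minimax rates in sparse, high-dimensional change point detection. *Ann. Statist.*, 49, 1081–1112.

Liu, X. and Chen, R. (2020). Threshold factor models for high-dimensional time series. *J. Econometrics*, 216, 53–70. Remarks and conditions are numbered as in arXiv:1809.03643.

Liu, X. and Zhang, T. (2019). Factor analysis for high-dimensional time series with change point. arXiv:1907.09522.

Massacci, D. (2017). Least squares estimation of large dimensional threshold factor models. *J. Econometrics*, 197, 101–129.

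Massacci, D. (2023). Testing for regime changes in portfolios with a large number of assets: a robust approach to factor heteroskedasticity. *J. Financial Econometrics*, 21, 316–367.

McDiarmid, C. (1989). On the method of bounded differences. In *Surveys in Combinatorics*, 148–188. Cambridge University Press.

Onatski, A., Moreira, M. J. and Hallin, M. (2013). Asymptotic power of sphericity tests for high-dimensional data. *Ann. Statist.*, 41, 1204–1231.

Pelger, M. and Xiong, R. (2022). State-varying factor models of large dimensions. *J. Bus. Econom. Statist.*, 40, 1315–1333.

Wu, W. and Zhou, Z. (2020). Adaptive estimation for non-stationary factor models and a test for static factor loadings. arXiv:2012.14708.

## Appendix A.1 Regularity Conditions

The level requires only the first condition.

**Condition 1.** There is a filtration $(\mathcal G_t)_{t\ge0}$ such that $y_t$ and all $z_{t+1}^{(\ell)}$ are $\mathcal G_t$-measurable. Given $\mathcal G_{t-1}$, the vectors $\varepsilon_t$ and $-\varepsilon_t$ have the same law.

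The remaining conditions concern power. They refer to the true threshold variable, which belongs to the pool and has $r_0\in[\eta_1,\eta_2]$. They are written with Regime 1 as the stronger regime, and may hold instead with the regimes and tails exchanged. Throughout, $K\ge1$ is a constant.

**Condition 2.** There is a filtration $(\mathcal F_t)_{t\ge0}$ such that the whole factor path is $\mathcal F_0$-measurable, $z_t$ is $\mathcal F_{\max(t-2,0)}$-measurable, and $\varepsilon_t$ is $\mathcal F_t$-measurable. Moreover,

$$\mathrm E(\varepsilon_t\mid\mathcal F_{t-1})=0,\qquad \mathrm E(\varepsilon_t\varepsilon_t'\mid\mathcal F_{t-1})\preceq\Sigma_t.$$

The $\Sigma_t$ are nonrandom, with $\|\Sigma_t\|\le\sigma^2$ and $\|\Sigma_t\|_F\le\phi$, where $\sigma^2\le\phi$.

**Condition 3.** For all $t$, $\mathrm E\|x_t\|^4\le K$. There are matrices $\Gamma_1,\Gamma_2$ with singular values in $[1/K,K]$ such that, for $i=1,2$ and $b=1,\dots,4$,

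$$\mathrm E\Big\|\frac1m\sum_{t\in\mathcal T_b}J_{t,i}J_{t-1,1}x_tx_{t-1}'-\Gamma_i\Big\|^2\le\frac Km.$$

**Condition 4.** For some $\lambda>0$, $\sigma_k^2(A_1)\ge\lambda$ and $\max_i\|A_i\|^2\le K\lambda$.

**Remark 6.** Regime-specific covariances are covered by taking $\Sigma_t=\Sigma_{t,1}+\Sigma_{t,2}$. The threshold variable may depend on the factors and on $y_{t-2},y_{t-3},\dots$. This includes the cross-sectional standard deviation of $y_{t-6}$ used in the application of Liu and Chen (2020). Dependence on $y_{t-1}$ is allowed in Condition 1 but not in Condition 2.

**Remark 7.** If $(x_t,z_t)$ is strictly stationary, Condition 3 follows from Conditions 1, 2 and 5 of Liu and Chen (2020) with lead one, by the covariance inequality for mixing sequences.

## Appendix A.2 Lemmas and Proofs

In Lemma 2, $C$ is an absolute constant. Afterwards it depends only on $k$, $K$ and $\beta$, and it may change from line to line. For two lists of $j$ vectors, write

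$$[v_1,\dots,v_j\mid u_1,\dots,u_j]=\det\big(v_i'u_l\big)_{i,l\le j}.$$

**Lemma 1.** *Let $u_1,\dots,u_j,v_1,\dots,v_j$ be independent random vectors with $\mathrm Eu_iu_i'=S_i$ and $\mathrm Ev_iv_i'=\widetilde S_i$. Then*

$$\mathrm E[v_1,\dots,v_j\mid u_1,\dots,u_j]^2\le j!\prod_{i=1}^j\|S_i\|_F\|\widetilde S_i\|_F.$$

*Proof.* Let $P_\wedge$ be the orthogonal projection of $(\mathbb R^p)^{\otimes j}$ onto the antisymmetric tensors. The bracket equals $j!\langle\otimes_iv_i,P_\wedge\otimes_iu_i\rangle$. With $X=\otimes_iS_i$ and $\widetilde X=\otimes_i\widetilde S_i$, its second moment is

$$(j!)^2\operatorname{tr}(\widetilde XP_\wedge XP_\wedge)\le(j!)^2\|\widetilde XP_\wedge\|_F\|XP_\wedge\|_F.$$

Take independent $\gamma_i\sim N(0,S_i^2)$. By Hadamard's inequality,

$$j!\,\|XP_\wedge\|_F^2=j!\operatorname{tr}(P_\wedge X^2)=\mathrm E\det(\gamma_i'\gamma_l)\le\prod_i\mathrm E\|\gamma_i\|^2=\prod_i\|S_i\|_F^2.$$

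The same bound holds for $\widetilde X$. ∎

**Lemma 2.** *Let $b_1,a_1,\dots,b_m,a_m$ be a martingale difference sequence in $\mathbb R^p$. Suppose that each conditional covariance is bounded above by a nonrandom matrix with spectral norm at most $\sigma^2$ and Frobenius norm at most $\phi$. Let $S\succeq0$ be a nonrandom matrix with the same two bounds, and let $u,v$ be nonrandom vectors of norm at most one. Put*

$$Z=\frac1m\sum_ia_ib_i',\qquad\xi=\frac1m\sum_ic_ia_i,\qquad\zeta=\frac1m\sum_id_ib_i,$$

*where the nonrandom scalars satisfy $\sum c_i^2\le m$ and $\sum d_i^2\le m$.*

*For complex $w$, let $q(w)$ and $F(w)$ be the determinant and the adjugate of $I-wZ$. Let $r>0$ satisfy $\theta=\phi/(r\sqrt m)\le1/2$, and write $\|f\|_*=\{\mathrm E\sup_{|w|\le1/r}\|f(w)\|^2\}^{1/2}$. Then*

$$\|q-1\|_*+\|v'Fu-v'u\|_*\le C\theta,$$

$$\|v'F\xi\|_*+\|\zeta'Fu\|_*\le C\sqrt{\phi/m},\qquad\|\zeta'F\xi\|_*\le C\phi/m,$$

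$$\|S^{1/2}Fu\|_*\le C\sigma,\qquad\|S^{1/2}F\xi\|_*\le C\phi/\sqrt m.$$

*Proof.* Expand in principal minors and use $\det(X+uv')=\det X+v'\operatorname{adj}(X)u$. Summing over $\mathcal I\subseteq\{1,\dots,m\}$, we get

$$q(w)=\sum_{\mathcal I}(-w/m)^{|\mathcal I|}[b_{\mathcal I}\mid a_{\mathcal I}],\qquad v'F(w)u=\sum_{\mathcal I}(-w/m)^{|\mathcal I|}[v,b_{\mathcal I}\mid u,a_{\mathcal I}].$$

The second identity also holds with $u=\xi$ or $v=\zeta$. When $\xi$ is expanded, the terms $a_s$ with $s\in\mathcal I$ vanish because a column is repeated. The same is true for $\zeta$. Hence every coefficient of $w^j$ under consideration is affine in each of the $2m$ vectors separately.

Replace these vectors one at a time, from the last to the first, by independent centered Gaussian vectors whose covariances are the bounding matrices. At each step a scalar coefficient has the form $f_0+f_1'a$, where $a$ is the vector being replaced. Given the earlier vectors and the Gaussian vectors already inserted, its second moment is $f_0^2+f_1'\operatorname{Cov}(a\mid\text{past})f_1$. So no replacement decreases a second moment, and it suffices to bound the coefficients in the independent case.

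In that case, two brackets are orthogonal unless they contain the same $a_i$'s and the same $b_i$'s. There are at most $m^j/j!$ sets $\mathcal I$ of size $j$. Lemma 1 now bounds $r^{-2j}$ times the second moment of the coefficient of $w^j$ as follows.

| Function | Bound |
|---|---|
| $q$ | $\theta^{2j}$ |
| $v'Fu$ | $(j+1)\theta^{2j}$ |
| $v'F\xi$ and $\zeta'Fu$ | $(j+1)\theta^{2j}\phi/m$ |
| $\zeta'F\xi$ | $(j+1)^2\theta^{2j}\phi^2/m^2$ |
| $S^{1/2}F\xi$ | $(j+1)\theta^{2j}\phi^2/m$ |
| $S^{1/2}Fu$ | $(j+1)^2\theta^{2j}\sigma^2$ |

In all rows except the fourth, distinct terms are orthogonal. In the fourth, the terms are multiples of $[b_{s'},b_{\mathcal I}\mid a_s,a_{\mathcal I}]$. At most $j+1$ of them contain the same vectors, which costs one factor $j+1$.

For the last two rows, replace $v$ by an independent $\gamma\sim N(0,S)$ and use $\mathrm E\|S^{1/2}X\|^2=\mathrm E(\gamma'X)^2$. For the last row, also expand $[\gamma,b_{\mathcal I}\mid u,a_{\mathcal I}]$ along the column of $u$. Each of its $j+1$ entries has second moment at most $\sigma^2$ and is independent of its minor. By Lemma 1, the bracket has second moment at most $(j+1)^2\sigma^2j!\,\phi^{2j}$.

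Minkowski's inequality and summation over $j$ finish the proof. For the first two functions the sum starts at $j=1$. ∎

Define the effective sample size

$$N=\frac{m}{1+\sigma^2/\lambda}.$$

**Lemma 3.** *Assume Conditions 2–4 and $m\ge C_0(1+\phi^2/\lambda^2)$, with $C_0=C_0(k,K,\beta)$ large enough. On an $\mathcal F_{2m}$-measurable event of probability at least $1-\beta/2$, the space $\mathcal M(V)$ is well defined and has a basis $V_0$ with $A_1'V_0=I$ and*

$$\frac1{m^2}\sum_{t\in\mathcal T_2\cup\mathcal T_3\cup\mathcal T_4}(1+\|x_t\|^2)\,\omega_t\le\frac CN,\qquad\omega_t=\|x_{t-1}\|^2+\operatorname{tr}(V_0'\Sigma_{t-1}V_0). \tag{7}$$

*Proof.* Put $H_t=J_{t,1}J_{t-1,1}$, $a_t=H_t\varepsilon_t$ and $b_t=H_t\varepsilon_{t-1}$. Since $H_t$ is $\mathcal F_{t-2}$-measurable, $b_2,a_2,b_4,a_4,\dots$ is a martingale difference sequence given $\mathcal F_0$. With sums over $\mathcal T_1$, define

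$$Z=\frac1m\sum a_tb_t',\quad\xi=\frac1m\sum a_tx_{t-1}',\quad\zeta=\frac1m\sum b_tx_t',\quad\bar\Gamma=\frac1m\sum H_tx_tx_{t-1}'.$$

Then

$$\widehat\Psi=Z+P_1\Theta P_2',\qquad P_1=(A_1,\xi),\quad P_2=(A_1,\zeta),\quad\Theta=\begin{pmatrix}\bar\Gamma&I\\I&0\end{pmatrix}.$$

By Condition 3, with probability at least $1-\beta/4$ we have $\sum_{t\le8m}\|x_t\|^4\le Cm$ and the singular values of $\bar\Gamma$ lie in $[1/(2K),2K]$. The first of these events is $\mathcal F_0$-measurable. On it, the $\mathcal F_0$-measurable matrix

$$\bar\Sigma=\frac1m\sum_{t\in\mathcal T_2\cup\mathcal T_3\cup\mathcal T_4}(1+\|x_t\|^2)\Sigma_{t-1}$$

satisfies $\|\bar\Sigma\|\le C\sigma^2$ and $\|\bar\Sigma\|_F\le C\phi$.

Take $r=\lambda/(4K)$. Then $\theta=\phi/(r\sqrt m)$ is as small as we wish when $C_0$ is large, and $\phi/m\le\theta\lambda$. Apply Lemma 2 given $\mathcal F_0$, column by column and after rescaling. By Markov's inequality, outside a further event of probability $\beta/4$, the following bounds hold for all $|w|\le1/r$. First, $|q(w)-1|\le C\theta\le1/2$, so $R(w)=(I-wZ)^{-1}$ exists. Second, with $\Phi(w)=P_2'R(w)P_1$ and $\Phi_0=\operatorname{diag}(A_1'A_1,0)$,

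$$\|\Phi(w)-\Phi_0\|\le C\sqrt\theta\,\lambda,\qquad\|\bar\Sigma^{1/2}R(w)P_1\|_F\le C(\sigma\sqrt\lambda+\lambda). \tag{8}$$

The matrix $B=\bar\Gamma A_1'A_1$ has smallest singular value at least $2r$. On the circle $|w|=1/r$ we therefore have $\|(I-wB)^{-1}\|\le1$, and

$$I-w\Theta\Phi_0=\begin{pmatrix}I-wB&0\\-wA_1'A_1&I\end{pmatrix}$$

has an inverse of norm at most $C$. By (8), the same is true with $\Phi_0$ replaced by any convex combination of $\Phi_0$ and $\Phi(w)$. By the argument principle, $\det\{I-w\Theta\Phi(w)\}$ has as many zeros inside the circle as $\det(I-wB)$, namely $k$. Since

$$\det(I-w\widehat\Psi)=q(w)\det\{I-w\Theta\Phi(w)\},$$

exactly $k$ eigenvalues of $\widehat\Psi$ have modulus above $r$, and the rest have modulus below $r$.

Let $\Pi$ be the spectral projection for these $k$ eigenvalues. It is real and has range $\mathcal M(V)$. Writing $\operatorname{ave}$ for the average over the circle, Cauchy's formula gives $\Pi=I-\operatorname{ave}(I-w\widehat\Psi)^{-1}$. Also $(I-w\widehat\Psi)RP_1=P_1(I-w\Theta\Phi)$. With $E_1=(I_k,0)'$, it follows that

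$$\Pi A_1=A_1-\operatorname{ave}\,RP_1(I-w\Theta\Phi)^{-1}E_1,$$

$$A_1'\Pi A_1=A_1'A_1-\operatorname{ave}\,E_1'\Phi(I-w\Theta\Phi)^{-1}E_1.$$

With $\Phi_0$ in place of $\Phi$, the last integrand is $A_1'A_1(I-wB)^{-1}=-A_1'A_1\sum_{j\ge1}(wB)^{-j}$, whose average is zero. So (8) gives

$$\|A_1'\Pi A_1-A_1'A_1\|\le C\sqrt\theta\,\lambda\le\lambda/2,\qquad\|\bar\Sigma^{1/2}\Pi A_1\|_F\le C(\sigma\sqrt\lambda+\lambda).$$

Set $V_0=\Pi A_1(A_1'\Pi A_1)^{-1}$. Then $A_1'V_0=I$, so $V_0$ is a basis of $\mathcal M(V)$. Moreover $\operatorname{tr}(V_0'\bar\Sigma V_0)\le C(1+\sigma^2/\lambda)$. Together with $\sum\|x_t\|^4\le Cm$, this proves (7). ∎

Let $f_t=(J_{t,1}x_t',J_{t,2}x_t')'$. Whenever $g_t\ne0$, we have $y_t=Af_t+\varepsilon_t$. Hence

$$U_b=AD_b+\Xi_b,\qquad D_b=\frac1m\sum_{t\in\mathcal T_b}f_tg_t',\qquad\Xi_b=\frac1m\sum_{t\in\mathcal T_b}\varepsilon_tg_t',$$

and $D_b$ is block diagonal. Let $P_A$ be the orthogonal projection onto $\mathcal M(A)$.

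**Lemma 4.** *Under the assumptions of Lemma 3, with probability at least $1-\beta$, its conclusion holds and the quantities computed with $V=V_0$ satisfy*

$$\|D_b-\operatorname{diag}(\Gamma_1,\Gamma_2)\|\le\frac C{\sqrt N}\quad(b=2,3,4), \tag{9}$$

$$\|P_A\Xi_b\|\le\frac{C\sigma}{\sqrt N}\quad(b=2,3,4),\qquad\|\Xi_b'\Xi_2\|\le\frac{C\phi}N\quad(b=3,4), \tag{10}$$

*and, with sums over $\mathcal T_4$,*

$$\sum\frac{\|g_t\|^2\|x_t\|^2}{m^2}\le\frac CN,\quad\sum\frac{\|g_t\|^2\|P_A\varepsilon_t\|^2}{m^2}\le\frac{C\sigma^2}N,\quad\sum\frac{\|g_t\|^2\|\Xi_2'\varepsilon_t\|^2}{m^2}\le\frac{C\phi^2}{N^2}. \tag{11}$$

*Proof.* When $J_{t-1,1}=1$, we have $V_0'y_{t-1}=x_{t-1}+V_0'\varepsilon_{t-1}$. So the $i$-th block of $D_b$ is the average in Condition 3 plus

$$m^{-1}\sum_{t\in\mathcal T_b}J_{t,i}J_{t-1,1}x_t\varepsilon_{t-1}'V_0.$$

Condition 3 controls the first part, since $N\le m$. For all remaining terms, condition on $\mathcal F_{2m}$ and on the event of Lemma 3. The displayed sum is a martingale, and its second moment is at most $C/N$ by (7).

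Next, $g_t$ is $\mathcal F_{t-1}$-measurable and $\mathrm E(\|g_t\|^2\mid\mathcal F_{t-2})\le\omega_t$. This bounds the mean of the first sum in (11). For any matrix $H$ known at the start of block $b$, conditionally on that time,

$$\mathrm E\|H'\Xi_b\|_F^2=\frac1{m^2}\sum_{t\in\mathcal T_b}\mathrm E\big(\|g_t\|^2\|H'\varepsilon_t\|^2\big)\le\frac1{m^2}\sum_{t\in\mathcal T_b}\omega_t\operatorname{tr}(H'\Sigma_tH).$$

Taking $H=P_A$ gives the bound $C\sigma^2/N$. Taking $b=2$ and $H=\Sigma_s^{1/2}$ gives $\mathrm E\operatorname{tr}(\Xi_2'\Sigma_s\Xi_2)\le C\phi^2/N$ for every $s$. Taking $b=3,4$ and $H=\Xi_2$ then gives $C\phi^2/N^2$. Markov's inequality yields (9)–(11). ∎

**Proof of Theorem 1.** The rescaled $V$, the matrices $U_2$ and $G_3$, and the space $\mathcal V$ are $\mathcal G_{6m}$-measurable. Condition on $\mathcal G_{6m}$ and suppose that the procedure has not stopped.

The map $v\mapsto A'U_2v$ has rank at most $k$. So we can choose a $\mathcal G_{6m}$-measurable unit vector $v\in\mathcal V$ such that $h=U_2v$ satisfies $A'h=0$. Put $\mu=G_3v$. If $\mu=0$, then $T\le0$. Otherwise define

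$$d_t=\frac{\tau\,(\mu'g_t)(h'y_t)}{m\|\mu\|^2},\qquad t\in\mathcal T_4.$$

The variable $d_t$ is $\mathcal G_t$-measurable. It is symmetric given $\mathcal G_{t-1}$, because $h'y_t=h'\varepsilon_t$. Therefore

$$\mathrm E(e^{d_t-d_t^2/2}\mid\mathcal G_{t-1})=\mathrm E(e^{-d_t^2/2}\cosh d_t\mid\mathcal G_{t-1})\le1,$$

and $\mathrm E\exp(\sum d_t-\frac12\sum d_t^2)\le1$.

We have $\sum d_t=\tau\mu'G_4v/\|\mu\|^2$ and $\sum d_t^2\le\tau^2v'\Omega v/\|\mu\|^2$. If $T>\tau$, then

$$\sum d_t-\frac12\sum d_t^2\ge\frac{\tau}{2\|\mu\|^2}\big(2\mu'G_4v-\tau\,v'\Omega v\big)>\frac\tau2.$$

Markov's inequality completes the proof. ∎

**Proof of Theorem 2.** It suffices to consider the true threshold variable, with $J_{t,1}$ in the stronger regime. Put $\kappa=(n^*+L)/m$, which we may take as small as needed. Since $\Delta^2\le\|A_2\|^2\le K\lambda$,

$$\frac{\phi\sqrt L+\sigma^2L}N\le\kappa\Delta^2,\qquad\frac LN\le C\kappa. \tag{12}$$

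Lemma 4 applies. The rest of the argument is deterministic on its event.

*Step 1: rescaling.* Let $W_0$ be the matrix $W$ computed with $V_0$. By (9), (10) and (12),

$$\|W_0-\Gamma_1'A_1'A_1\Gamma_1\|\le C\Big(\frac{\lambda+\sigma\sqrt\lambda}{\sqrt N}+\frac\phi N\Big)\le C\sqrt\kappa\,\lambda.$$

So the eigenvalues of $W_0$ lie in $[\lambda/C,C\lambda]$. If the initial basis is $V_0H$, then $W=H'W_0H$ is positive definite. The rescaled basis is $V_0W_0^{-1/2}O$ for an orthogonal matrix $O$.

Multiplying $V$ by a positive scalar does not change $T$. We may therefore take $V=V_0H_*$ with $\|H_*\|+\|H_*^{-1}\|\le C$. This multiplies $g_t'$, $D_b$ and $\Xi_b$ on the right by $\operatorname{diag}(H_*,H_*)$. Thus (10) and (11) remain true, the singular values of $D_b$ lie in $[1/C,C]$, and $\|D_4-D_3\|\le C\sqrt\kappa$.

*Step 2: bounds for every unit vector $v$.* Put $u=AD_2v$, $h=U_2v=u+\Xi_2v$ and $s=A'h$. We have $\|u\|^2=(D_2v)'s-u'P_A\Xi_2v$, so (10) gives

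$$\|u\|^2\le C\|s\|+C\sigma^2/N. \tag{13}$$

Let $\chi^2=\sigma^2\|u\|^2/N+\phi^2/N^2$. By (12), (13) and $\sigma^2\le\phi$, we have $L\chi^2\le C\kappa(\|s\|+\Delta^2)^2$. Now $G_bv=D_b's+\Xi_b'h$, and $\|\Xi_b'h\|\le C\chi$ by (10). Hence

$$\|G_bv-D_b's\|\le C\sqrt\kappa\,(\|s\|+\Delta^2),\qquad b=3,4. \tag{14}$$

When $g_t\neq0$, we have $h'y_t=s'f_t+u'P_A\varepsilon_t+v'\Xi_2'\varepsilon_t$. So (11) and (12) give

$$L\,v'\Omega v\le CL(\|s\|^2/N+\chi^2)\le C\kappa(\|s\|+\Delta^2)^2. \tag{15}$$

*Step 3: the space $\mathcal V$.* Since $\sigma_{k+1}(AD_2)\ge\Delta/C$, there is a $(k+1)$-dimensional space whose unit vectors satisfy $\|u\|\ge\Delta/C$. For these vectors, (12) and (13) give $\|s\|\ge\Delta^2/C$, and then (14) gives $\|G_3v\|\ge\Delta^2/C$. Hence $\sigma_{k+1}(G_3)\ge\Delta^2/C$.

Every unit vector $v\in\mathcal V$ therefore satisfies $\|G_3v\|\ge\Delta^2/C$. By (14), it also satisfies $\|s\|+\Delta^2\le C\|G_3v\|$. It follows from (14) and (15) that

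$$\|G_4v-G_3v\|\le C\sqrt\kappa\,\|G_3v\|,\qquad L\,v'\Omega v\le C\kappa\|G_3v\|^2.$$

For small $\kappa$, the numerator in (4) is at least $\|G_3v\|^2/2>0$. The denominator is then positive, and $T\ge L/(C\kappa)$. This exceeds $2\log(2M/\alpha)$ when $\kappa$ is small enough in terms of $k$, $K$, $\alpha$ and $\beta$. ∎

**Proof of Theorem 3.** Let $s_1\ge\dots\ge s_p$ be the eigenvalues of $\Sigma$, with orthonormal eigenvectors $\mathbf e_j$. Put $\rho=\min(1,\lambda/s_2)$. By (6), $(1+\sigma^2/\lambda)\rho\le1+2K$.

If $\phi^2<2(k+1)s_1^2$, the first term of (1) is at most $\sqrt{2(k+1)}$ times the second. Hence $n\le cn^*$ implies one of the following, where $c'\le1$ and $c'\to0$ as $c\to0$:

- (a) $n\lambda^2\le c'\phi^2$ and $\phi^2\ge2(k+1)s_1^2$;
- (b) $n\Delta^2\rho\le c'\phi\sqrt L$ and $s_1^2L\le\phi^2$;
- (c) $n\Delta^2\rho\le c's_1L$ and $s_1^2L>\phi^2$.

In each case we construct finite mixtures of null and of alternative models that are within $\beta$ in total variation. This proves the theorem.

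*Preliminaries.* Let $O$ be a $p\times k$ matrix with orthonormal columns, let $u$ be a unit vector orthogonal to them, and let $\iota=(1,0,\dots,0)'\in\mathbb R^k$. Our alternatives have

$$A_1=\sqrt{\lambda_1}\,O+\Delta u\iota',\qquad A_2=\sqrt{\lambda_2}\,O-\Delta u\iota',$$

and our nulls have $A_i=\sqrt{\lambda_i}\,O$. The squared singular values of $A_i$ lie in $[\lambda_i,2\lambda_i]$.

Under the alternative, consider $AA'-\Delta^2I$ on the span of $O\iota$ and $u$. It has positive diagonal entries and determinant $\Delta^2(2\sqrt{\lambda_1\lambda_2}-\Delta^2)\ge0$. The other columns of $O$ are eigenvectors of $AA'$ with eigenvalue $\lambda_1+\lambda_2$. So $\sigma_{k+1}(A)\ge\Delta$.

Let $z$ denote all the candidate variables. Let $S_\ell$ be the $n\times n$ diagonal matrix with entries $1$ where $z_t^{(\ell)}<0$ and $-1$ elsewhere. Each factor path has law $N(0,R)$, where $R_{st}=2^{-|s-t|}$. The eigenvalues of $R$ lie in $[1/3,3]$.

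For an index set $\mathcal I$, put $\phi_{\mathcal I}^2=\sum_{j\in\mathcal I}s_j^2$ and $u_{\mathcal I}=\phi_{\mathcal I}^{-1}\sum_{j\in\mathcal I}\pm s_j\mathbf e_j$, with independent fair signs. For an independent copy $\widetilde u_{\mathcal I}$ and real $x$, the inequality $\cosh x\le e^{x^2/2}$ gives

$$\mathrm E\exp(x\,u_{\mathcal I}'\Sigma^{-1}\widetilde u_{\mathcal I})\le\exp\{x^2/(2\phi_{\mathcal I}^2)\}. \tag{16}$$

Let $\mathbb P_1$ be a mixture and let $\mathcal E$ be an event that may involve the latent variables. Let $\Lambda$ be the density, relative to a reference law $\mathbb P_0$, of the law of the data restricted to $\mathcal E$. Then

$$\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le\mathrm E_0(1-\Lambda)_+\le\{\mathrm E_0\Lambda^2-1+2\mathbb P_1(\mathcal E^c)\}^{1/2}.$$

Below, $\mathbb P_1(\mathcal E^c)\le(k+4)/a$ for a large fixed $a$. So it suffices to bound $\mathrm E_0\Lambda^2$ by a quantity that tends to one as $c'\to0$, for fixed $k$ and $a$. In cases (b) and (c) we use, for $0\le\gamma\le1$,

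$$M^{-1}e^{\gamma L}+(1-M^{-1})e^\gamma\le e^\gamma(1+\gamma), \tag{17}$$

which follows from $M^\gamma\le1+\gamma(M-1)$.

*Case (a).* Split the indices by residue modulo $k+1$ into $\mathcal I_1,\dots,\mathcal I_{k+1}$. The sums $\phi_{\mathcal I_j}^2$ differ by at most $s_1^2$, so each is at least $\phi^2/\{2(k+1)\}$. Take $O=(u_{\mathcal I_1},\dots,u_{\mathcal I_k})$ and $u=u_{\mathcal I_{k+1}}$, and use the first candidate. We compare both the null mixture and the alternative mixture with pure noise.

In either mixture, the signal along $u_{\mathcal I_j}$ is a vector $h_j\in\mathbb R^n$. It is a factor path multiplied by a $z$-measurable diagonal matrix of norm at most $\sqrt\lambda$. Let $\mathcal E$ be the event that every factor path has squared norm at most $an$. Let $\widetilde h_j$ be built from independent factor paths and the same $z$. The Gaussian likelihood ratio formula and (16) give

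$$\mathrm E_0\Lambda^2\le\mathrm E\Big[1_{\mathcal E}\exp\Big\{\sum_j\frac{(h_j'\widetilde h_j)^2}{2\phi_{\mathcal I_j}^2}\Big\}\Big].$$

Given $z$ and the original paths in $\mathcal E$, each $h_j'\widetilde h_j$ is centered Gaussian with variance at most $3an\lambda^2$. By Hölder's inequality, $\mathrm E_0\Lambda^2\le\{1-6(k+1)^2ac'\}^{-1/2}$. Both mixtures are therefore close to pure noise, and hence to each other.

*Case (b).* Take $O=(\mathbf e_2,\dots,\mathbf e_{k+1})$ and $u=u_{\mathcal I}$, where $\mathcal I=\{1\}\cup\{k+2,\dots,p\}$. Then $\phi_{\mathcal I}^2\ge\phi^2/(k+1)$. Draw the index $\ell$ of the threshold variable uniformly. The reference law is the null with noise covariance $\Sigma$.

Put $\nu=\Delta^4/(2\phi_{\mathcal I}^2)$. We claim that

$$\nu n^2\rho^2\le(k+1)c'L,\qquad\nu n\le(k+1)c'. \tag{18}$$

The first bound follows from (b). It implies the second when $\rho=1$, since $L\le n$. When $\rho<1$, we have $n\Delta^4\le n\Delta^2\rho s_2\le c'\phi\sqrt L\,s_1\le c'\phi^2$, which gives the second bound.

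Let $\mathbf x\in\mathbb R^n$ be the path of the first factor. Let $\mathcal W$ consist of $z$ and all the $O'y_t$. The joint law of $(\mathbf x,\mathcal W)$ is the same under the null and under all these alternatives, because $M=1$ or $\lambda_1=\lambda_2$. The remaining coordinates of $y_t$ are independent noise, shifted under the alternative by $\Delta(S_\ell\mathbf x)_tu$.

Let $\widetilde{\mathbf x}$ be a conditionally independent copy of $\mathbf x$ given $\mathcal W$. Given $z$, the two paths are jointly Gaussian with cross covariance

$$Q=RH(HRH+s_2I)^{-1}HR,$$

where $H$ is diagonal with entry $\sqrt{\lambda_i}$ in Regime $i$. Since $Q\preceq R$ and $Q\preceq RH^2R/s_2$, we have $\|Q\|\le9\rho$. Given $(z,\mathbf x)$, the path $\widetilde{\mathbf x}$ is Gaussian with mean $\bar{\mathbf x}=QR^{-1}\mathbf x$ and covariance at most $3I$. Let

$$\mathcal E=\Big\{\|\mathbf x\|^2\le an,\ \sum_t\mathbf x_t^2\bar{\mathbf x}_t^2\le an\Big\}.$$

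Given $z$, both $\mathbf x_t$ and $\bar{\mathbf x}_t$ are centered Gaussian with variance at most one. So $\mathbb P_1(\mathcal E^c)\le4/a$.

Let $\widetilde\ell$ be an independent copy of $\ell$, and put $X=\mathbf x'S_\ell S_{\widetilde\ell}\,\widetilde{\mathbf x}$. By (16), $\mathrm E_0\Lambda^2\le\mathrm E(1_{\mathcal E}e^{\nu X^2})$. Given $(z,\mathbf x,\ell,\widetilde\ell)$ and on $\mathcal E$, the variable $X$ is Gaussian with mean $\mu=\mathbf x'S_\ell S_{\widetilde\ell}\,\bar{\mathbf x}$ and variance at most $3an$. For small $c'$, it follows that

$$\mathrm E_0\Lambda^2\le(1-6a\nu n)^{-1/2}\,\mathrm E(1_{\mathcal E}e^{2\nu\mu^2}).$$

If $\ell=\widetilde\ell$, then $|\mu|\le27\rho an$ on $\mathcal E$. If $\ell\ne\widetilde\ell$, then $\lambda_1=\lambda_2$ and $Q$ does not depend on $z$. Given $\mathbf x$, the variable $\mu$ is then a sum of independent fair signs with weights $\mathbf x_t\bar{\mathbf x}_t$. On $\mathcal E$ it is sub-Gaussian with variance proxy $an$, so $\mathrm E(e^{2\nu\mu^2}\mid\mathbf x)\le(1-4a\nu n)^{-1/2}$.

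By (18), $\mathrm E_0\Lambda^2$ is at most the left side of (17), with $\gamma\to0$ as $c'\to0$.

*Case (c).* Here $L>1$, so $\lambda_1=\lambda_2$. Put $\psi=\Delta^2/s_1$. If $\rho=1$, then $\psi\le c'L/n\le1$. Otherwise $\psi\le\lambda/s_2=\rho$. In both cases $\psi\le\rho\le1$.

Take $O$ as in case (b), $u=\mathbf e_1$, and $\ell$ uniform. The reference law is the null with noise covariance $\Sigma+\Delta^2\mathbf e_1\mathbf e_1'\preceq2\Sigma$. No truncation is needed.

Only the coordinates along $\mathbf e_1$ and $\mathbf e_2$ matter, since the others are independent of them and have the same law under both hypotheses. Standardize these $2n$ coordinates by their null covariance. Given $z$, their covariance under the $\ell$-th alternative is $I+B_\ell$, where $B_\ell=\operatorname{diag}(S_\ell,I)\,B\operatorname{diag}(S_\ell,I)$ and

$$B=\begin{pmatrix}\frac{\psi}{1+\psi}(R-I)&B_{12}\\B_{12}'&0\end{pmatrix},\qquad B_{12}=\Big(\frac{\psi\lambda}{1+\psi}\Big)^{1/2}R(\lambda R+s_2I)^{-1/2}.$$

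We have $\|B\|\le2\psi+3\sqrt{\psi\rho}\le5\sqrt{\psi\rho}$. Thus $\varkappa=\|B\|^2\le25c'L/n$, which is at most $1/2$ for small $c'$.

Let $\Lambda_\ell$ be the likelihood ratio of the $\ell$-th alternative. Gaussian integration and the series for the log determinant give

$$\mathrm E_0(\Lambda_\ell\Lambda_{\widetilde\ell}\mid z)=\det(I-B_\ell B_{\widetilde\ell})^{-1/2}\le\exp\{\tfrac12\operatorname{tr}(B_\ell B_{\widetilde\ell})+n\varkappa^2\}.$$

For $\ell=\widetilde\ell$, this is at most $e^{2n\varkappa}\le e^{50c'L}$.

For $\ell\ne\widetilde\ell$, the trace equals $\sum_{i,j}B_{ij}^2\epsilon_i\epsilon_j$, summed over the entries of $B$. Here $\epsilon_1,\dots,\epsilon_n$ are independent fair signs and $\epsilon_i=1$ for $i>n$. The trace has mean zero, because the diagonal and the lower right block of $B$ vanish. Changing one sign changes it by at most $4\varkappa$.

A centered function $f$ of $n$ independent variables with differences bounded by $d$ satisfies $\mathrm Ee^{f}\le e^{nd^2/8}$ (McDiarmid, 1989). Hence

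$$\mathrm E_0(\Lambda_\ell\Lambda_{\widetilde\ell})\le e^{2n\varkappa^2}\le e^{1250c'^2},$$

where we used $L^2\le n$. Averaging over $\ell$ and $\widetilde\ell$ and applying (17) completes the proof. ∎

**Proof of Proposition 1.** We have $A'A/\lambda\to\frac32I$ in probability. So Condition 4 and $\sigma_{k+1}^2(A)\ge\lambda$ hold with probability tending to one. Here $n^*\le C(1+p/\lambda^2)=o(n)$, and Theorem 2 gives the first claim.

For the second claim, reveal the factors to the estimator and put $\gamma=3\lambda/(2p)$. Let $X_i$ be the matrix of factor values in Regime $i$. Under the posterior, the rows of $A_i$ are independent with covariance $(\gamma^{-1}I+X_i'X_i)^{-1}$. This matrix lies between $\gamma I-\gamma^2X_i'X_i$ and $\gamma I$. The posterior mean $\bar A_i$ thus satisfies $\mathrm E\|\bar A_i\|_F^2\le p\gamma^2nk$.

For any estimator $\widehat Q$ with $k$ orthonormal columns, it follows that

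$$\mathrm E\|\widehat Q'A_i\|_F^2\le p\gamma^2nk+k^2\gamma=o(\lambda).$$

Hence $\|\widehat Q'Q_i\|_F\to0$ in probability. ∎

**Proof of Theorem 4.** (i) We may assume that $e_n$ is below a small constant, since the claim is otherwise trivial. We have $1/N\le2(1+\phi^2/\lambda^2)/m$. On the event of Lemma 4, the blocks of $D_2$ and $D_3$ therefore have bounded inverses.

Write $U_b=(U_{b1},U_{b2})$. The estimator does not change when any $U_{bi}$ is multiplied on the right by an invertible matrix. By (10), we may thus assume that $U_{bi}=Q_i+E_{bi}$ with

$$\|P_AE_{bi}\|\le Ce_n,\qquad\|E_{3i}'E_{2j}\|\le Ce_n^2.$$

Then $G^{11}$ and $G^{22}$ are $I+O(e_n)$. Before truncation,

$$k\widehat{\mathcal D}^2=\operatorname{tr}\big[(G^{22})^{-1}\{G^{22}-G^{21}(G^{11})^{-1}G^{12}\}\big].$$

The Schur complement in braces does not change when $U_{b2}$ is replaced by $U_{b2}-U_{b1}Q_1'Q_2$. The signal part of this matrix is $Y=(I-Q_1Q_1')Q_2$, which satisfies $Q_1'Y=0$ and $\|Y\|_F^2=k\mathcal D^2$. After the replacement, the off-diagonal blocks are $O(e_n)$ and the lower right block is $Y'Y+O(\mathcal De_n+e_n^2)$. Therefore

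$$|\widehat{\mathcal D}^2-\mathcal D^2|\le C(\mathcal De_n+e_n^2),$$

and truncation preserves this bound. If $\mathcal D\ge e_n$, divide by $\widehat{\mathcal D}+\mathcal D$. Otherwise use $|\widehat{\mathcal D}-\mathcal D|^2\le|\widehat{\mathcal D}^2-\mathcal D^2|$. In both cases $|\widehat{\mathcal D}-\mathcal D|\le Ce_n$.

(ii) Let $c_0$ be the constant of Theorem 3 for $\beta=1/4$, and take $\Delta^2=\lambda_2\min(1,c_0e_n^2)$. Then $n\le c_0n^*$. The null models have $\mathcal D=0$. By (3), the alternatives have $\mathcal D\ge d_0=\Delta/\sqrt{2k\lambda_2}$.

Apply Theorem 3 to the test that rejects when the estimator exceeds $d_0/2$. One of its two error probabilities is at least $3/8$. In the corresponding model, the estimation error is at least $d_0/2$ with at least that probability. ∎
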